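\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[numbers,sort]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\Norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\prog}{\operatorname{prog}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\vzero}{\mathbf{0}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\mU}{\mathbf{U}}

\title{A Short Proof of the Lower Bound for Stochastic\\
$(L_0,L_1)$-Smooth Nonconvex Optimization}
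\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the stochastic first-order oracle (SFO) complexity of nonconvex $(L_0,L_1)$-smooth optimization with initial gap $\Delta$, when the gradient noise has $p$th moment at most $\sigma^p$ for some $p\in(1,2]$.
Liang and Luo proved that randomized algorithms need
$\Omega\big((L_0\Delta\epsilon^{-2}+L_1\Delta\epsilon^{-1})((\sigma/\epsilon)^{\frac{p}{p-1}}+1)\big)$
SFO calls to reach an $\epsilon$-stationary point.
We give a short, self-contained proof of their theorem.
Our hard function hides one coordinate in each block of variables, and a query guesses that coordinate only if the corresponding entry exceeds half the norm of the block.
At most three entries can do so, however large the query is.
This count replaces the random rotation, the soft projection and the quadratic regularizer of the original proof.
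The argument also covers $L_0=0$, which the original theorem excludes.
\end{abstract}

\section{Introduction}

The curvature of neural network losses has been observed to grow with the size of the gradient \citep{zhang2020gradient,zhang2020improved}.
A standard model of this behavior is the problem $\min_{\vx\in\BR^d}f(\vx)$ for a differentiable, possibly nonconvex $f$ that is \emph{$(L_0,L_1)$-smooth}:
\begin{equation}\label{eq:smooth}
\Norm{\nabla f(\vx)-\nabla f(\vy)}\le\big(L_0+L_1\Norm{\nabla f(\vx)}\big)\Norm{\vx-\vy}
\qquad\text{whenever}\quad L_1\Norm{\vx-\vy}\le1 .
\end{equation}
An algorithm sees $f$ only through a stochastic first-order oracle (SFO), which answers a query $\vx$ with a random vector $\vg(\vx;Z)$ such that
\begin{equation}\label{eq:oracle}
\BE_Z[\vg(\vx;Z)]=\nabla f(\vx)
\qquad\text{and}\qquad
\BE_Z\big[\Norm{\vg(\vx;Z)-\nabla f(\vx)}^p\big]\le\sigma^p ,
\end{equation}
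where $p\in(1,2]$. Given that $f(\vzero)-\inf f\le\Delta$, the task is to output $\hat\vx$ with $\BE\Norm{\nabla f(\hat\vx)}\le\epsilon$.

For $L_1=0$, tight lower bounds are known with exact gradients \citep{carmon2020lower}, with bounded variance \citep{arjevani2023lower}, and, for zero-respecting algorithms, with heavy-tailed noise \citep{zhang2020adaptive,liu2025nonconvex}.
For $L_1>0$, the first lower bounds concerned particular methods \citep{zhang2020gradient,hubler2024parameter,crawshaw2025complexity}.
\citet[Theorem 4.5]{liang2026complexity} then showed that, if $L_0>0$, every randomized algorithm needs
\begin{equation}\label{eq:main}
\Omega\left(\left(\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\right)
\left(\Big(\frac{\sigma}{\epsilon}\Big)^{\frac{p}{p-1}}+1\right)\right)
\end{equation}
SFO calls, where the implied constant depends only on $p$. They also showed that mini-batch normalized SGD attains this rate.
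Theirs is the only proof of \eqref{eq:main} that we know.
It hides a chain function by a random rotation, using a lemma from \citep{arjevani2023lower} that applies to bounded queries.
Unbounded queries are handled by a soft projection and a quadratic regularizer.
These destroy the property that the Hessian is dominated by the gradient, and a long case analysis is needed to restore it approximately.

In this paper, we prove \eqref{eq:main} with a different hard function, which needs no such repair.
Each hidden direction is exposed through a cone, so large queries give the algorithm no advantage.
One inequality, \eqref{eq:key} below, shows both that the gradient is large until the end of the chain is reached and that the gradient dominates the Hessian everywhere.
The probabilistic part consists of a union bound and Markov's inequality.
The proof invokes no earlier lower bound or lemma, and it allows $L_0=0$.

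\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes the model.
Section~\ref{sec:construction} builds the hard function.
Section~\ref{sec:lower} defines the oracle, states the lower bound and compares the argument with earlier ones.
Section~\ref{sec:conclusion} concludes.
Appendices~\ref{app:construction} and~\ref{app:lower} contain the complete proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

We write $[T]=\{1,\dots,T\}$. Norms are Euclidean for vectors and spectral for matrices.
A point of $\BR^{nT}$ is split into blocks $\vx=(\vx_1,\dots,\vx_T)$ with $\vx_i\in\BR^n$, and $\nabla_i$ is the gradient with respect to $\vx_i$.
A \emph{numerical} constant is one that depends on none of the parameters.

\subsection{Problem Setting}

The model is that of \citep[Section 2.2]{liang2026complexity}, which is adapted from \citep{arjevani2023lower}.

\paragraph{The function class}
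The class $\mathcal F(L_0,L_1,\Delta)$ contains the differentiable functions $f:\BR^d\to\BR$, in any finite dimension $d$, that satisfy \eqref{eq:smooth} and $f(\vzero)-\inf f\le\Delta$.

\paragraph{The oracle class}
An oracle $\mathsf O\in\mathcal O(\sigma,p)$ specifies the law of $Z$ and, for each $f$, a measurable map $\mathsf O_f(\vx;Z)=\vg(\vx;Z)$ that satisfies \eqref{eq:oracle} at every $\vx$.
The $t$th call uses an independent copy $Z^{(t)}$ of $Z$.

\paragraph{The algorithm class}
An algorithm $\mathsf A\in\mathcal A_{\rm rand}$ starts from $\vx^{(0)}=\vzero$ and draws an independent seed $r$.
For $t\ge1$, its query $\vx^{(t)}$ is an arbitrary measurable function of $r$ and the answers to $\vx^{(1)},\dots,\vx^{(t-1)}$.

\paragraph{Complexity measures}
With $P_f$ ranging over the distributions on $\mathcal F(L_0,L_1,\Delta)$, define
\[
m^{\rm rand}_\epsilon(L_0,L_1,\Delta,\sigma,p)
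:=\sup_{\mathsf O\in\mathcal O(\sigma,p)}\ \sup_{P_f}\ \inf_{\mathsf A\in\mathcal A_{\rm rand}}\
\inf\big\{t:\BE\|\nabla f(\vx^{(t)})\|\le\epsilon\big\}.
\]
The expectation is over $f\sim P_f$, the seed and the oracle's randomness.

\section{Construction of the \texorpdfstring{$(L_0,L_1)$}{(L0,L1)}-Smooth Function}\label{sec:construction}

Fix a nondecreasing $C^2$ function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, say $\psi(t)=t-\sin(2\pi t)/(2\pi)$ for $t\in[0,1]$. Put
\[
\Psi(t):=\int_0^t\psi(\tau)\,{\rm d}\tau,\qquad
h(t):=\log(1+{\rm e}^t),\qquad
\rho(\vv):=\sqrt{1+\Norm{\vv}^2}.
\]
Let $\mU=(\vu_1,\dots,\vu_T)$ be a list of unit vectors in $\BR^n$. For $\vx\in\BR^{nT}$, we define the \emph{scores}
\[
s_0(\vx):=1,\qquad s_i(\vx):=2\inner{\vu_i}{\vx_i}-\rho(\vx_i)\quad\text{for } i\in[T],
\]
and the hard function
\begin{equation}\label{eq:H}
H_\mU(\vx):=\sum_{i=1}^T h\big(G_i(\vx)\big),
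\qquad\text{where}\quad
G_i(\vx):=7+\rho(\vx_i)-2\Psi\big(s_i(\vx)+3\psi(s_{i-1}(\vx))\big).
\end{equation}

\begin{remark}
While $s_{i-1}\le0$, the function $G_i$ equals the known bowl $7+\rho(\vx_i)$ except where $s_i>0$, and that region lies in the cone $\inner{\vu_i}{\vx_i}>\Norm{\vx_i}/2$.
Once $s_{i-1}\ge1$, the shift by $3$ extends the subtracted ramp over the bottom of the bowl, and no critical point remains.
The outer function $h$ makes each term bounded below. Since $0<h''\le h'\le1$, it shrinks the Hessian along with the gradient.
\end{remark}

\begin{lemma}\label{lem:H}
There is a numerical constant $K\ge1$ such that the following hold for all $n$, $T$, $\mU$ and $\vx$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $H_\mU(\vzero)-\inf H_\mU\le9T$.
\item $\Norm{\nabla G_i(\vx)}\le K$ for every $i\in[T]$.
\item If $s_T(\vx)<1$, then $\Norm{\nabla H_\mU(\vx)}\ge1/8$.
\item $\Norm{\nabla^2H_\mU(\vx)}\le K\min\{1,\Norm{\nabla H_\mU(\vx)}\}$.
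\end{enumerate}
\end{lemma}

Part (d) has no additive error term, so a rescaling of this one function serves every pair $(L_0,L_1)$.

\begin{lemma}\label{lem:scale}
Let $\epsilon>0$, and let $L_0,L_1\ge0$ be not both zero. Set
\[
b:=\frac{32K\epsilon}{L_0+L_1\epsilon}
\qquad\text{and}\qquad
f_\mU(\vx):=16\epsilon b\,H_\mU(\vx/b).
\]
Then $f_\mU\in\mathcal F(L_0,L_1,144\epsilon bT)$, and $\Norm{\nabla f_\mU(\vx)}\ge2\epsilon$ whenever $s_T(\vx/b)<1$.
\end{lemma}

\section{The Lower Complexity Bound}\label{sec:lower}

\subsection{The Oracle and the Main Result}

As in \citep{arjevani2023lower}, the oracle shows the next term of the chain only with some probability $q\in(0,1]$.
Define the progress of a point and, for $k\ge0$, the truncated functions
\[
\prog(\vx):=\max\{0\le i\le T:s_i(\vx)>0\},
\qquad
H^{(k)}(\vx):=\sum_{i\le k}h\big(G_i(\vx)\big)+\sum_{i>k}h\big(7+\rho(\vx_i)\big),
\]
where both sums run over $i\in[T]$. For $Z\sim{\rm Bernoulli}(q)$, let
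\begin{equation}\label{eq:g}
\vg_k(\vx;Z):=16\epsilon\left[\Big(1-\frac Zq\Big)\nabla H^{(k)}(\vx/b)+\frac Zq\,\nabla H^{(k+1)}(\vx/b)\right],
\qquad
\mathsf O_{f_\mU}(\vx;Z):=\vg_{\prog(\vx/b)}(\vx;Z).
\end{equation}
By construction, the map $\vg_k(\,\cdot\,;Z)$ involves only the vectors $\vu_i$ with $i\le k+Z$.

\begin{lemma}\label{lem:oracle}
If $1/q=\max\big\{1,(\sigma/(64K\epsilon))^{\frac p{p-1}}\big\}$, then $\mathsf O_{f_\mU}$ satisfies \eqref{eq:oracle} for $f=f_\mU$.
\end{lemma}

An algorithm can therefore reach the end of the chain in two ways: by guessing a hidden vector, or by receiving $Z=1$ at least $T$ times. The next lemma bounds the probability of each.

\begin{lemma}\label{lem:hide}
Let $\vu_1,\dots,\vu_T$ be independent and uniform on the standard basis of $\BR^n$.
For every $N\ge1$, the queries of any $\mathsf A\in\mathcal A_{\rm rand}$ to the oracle \eqref{eq:g} satisfy
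\[
\BP\Big(\min_{0\le t\le N}\|\nabla f_\mU(\vx^{(t)})\|<2\epsilon\Big)\le\frac{3NT}{n}+\frac{(N-1)q}{T}.
\]
\end{lemma}

Choosing $T$, $N$ and $n$ now gives the lower bound.

\begin{theorem}\label{thm:main}
There is a numerical constant $c\in(0,1)$ with the following property.
For all $p\in(1,2]$, all $L_0,L_1,\Delta,\sigma\ge0$ and all $0<\epsilon\le c(\sqrt{L_0\Delta}+L_1\Delta)$,
\[
m^{\rm rand}_\epsilon(L_0,L_1,\Delta,\sigma,p)\ \ge\
c\left(\frac{L_0\Delta}{\epsilon^2}+\frac{L_1\Delta}{\epsilon}\right)
\max\left\{1,\Big(\frac{c\sigma}{\epsilon}\Big)^{\frac p{p-1}}\right\}.
\]
\end{theorem}

The maximum is at least $\frac12c^{\frac p{p-1}}\big((\sigma/\epsilon)^{\frac p{p-1}}+1\big)$, so the theorem gives \eqref{eq:main}.
It contains \citep[Theorem 4.5]{liang2026complexity}, which is the case $L_0>0$.

\begin{remark}
The proof uses dimension $nT=O(T^3/q)$, which is easily reduced.
If $\vu$ is uniform on $\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives $\BP(\inner{\vu}{\vv}>\Norm{\vv}/2)\le{\rm e}^{-n/8}$ for every $\vv$.
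With such hidden vectors, ${\rm e}^{-n/8}$ replaces $3/n$ in \eqref{eq:guess} and in Lemma~\ref{lem:hide}, and nothing else changes.
Then $n=\lceil8\log(4NT)\rceil$ suffices, and the dimension is $O(T\log(2T/q))$.
The dimension in \citep{liang2026complexity} has a further factor of order at least $(1+L_1\epsilon/L_0)^2$.
\end{remark}

\subsection{Related Work}

From \citet{liang2026complexity} we keep the plan of rescaling a chain whose Hessian is dominated by its gradient, and the use of an exponential tail for this purpose.
Three parts of their proof disappear.
\begin{itemize}[itemsep=0pt]
\item Their Lemma 3.3 re-establishes the gradient and Hessian estimates after projection and regularization, with an error $\mu\log(1/\mu)$ that must be absorbed by $L_0$. Here the chain \eqref{eq:H} is already the final function.
\item Their Lemma 4.4 rests on the random rotation lemma of \citep{arjevani2023lower}. Here Lemma~\ref{lem:hide} is proved by counting.
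\item Their Lemma 4.2 analyzes a smooth product mask. It makes their estimator continuous in $\vx$, which ours need not be, but neither the oracle class nor the theorem asks for continuity.
\end{itemize}

Several other ideas are borrowed.
Gated chains, and the sign argument at the first unfinished index, are due to \citet{carmon2020lower}, who treat randomized algorithms by adapting a method of \citet{woodworth2016tight}.
The factor $Z/q$ is due to \citet{arjevani2023lower}, and its calibration for $p<2$ appears in \citep{zhang2020adaptive,liu2025nonconvex}.
The passage from a Hessian bound to \eqref{eq:smooth} is standard \citep{zhang2020improved}.
\citet{zhang2026matching} chain independent blocks and compare the true run with one that discloses hidden data on a fixed schedule, much as we do in Lemma~\ref{lem:hide}. Their construction, for Lipschitz Hessians, uses a radial compression.
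Hard functions that agree with a known function outside a region, so that queries there are uninformative, also appear in \citep{rajaraman2026price,su2026first}.
The new ingredient here is the function \eqref{eq:H}, together with inequality \eqref{eq:key}.

\section{Conclusion}\label{sec:conclusion}

The optimal lower bound for stochastic $(L_0,L_1)$-smooth nonconvex optimization follows from one explicit function and a counting argument.
The same proof covers the classical case $L_1=0$ and the case $L_0=0$.
It would be interesting to see whether hiding directions in cones also shortens lower bounds under mean-squared smoothness.

\section*{AI Disclosure}
The construction, the proofs and the text were produced by an AI model.

\appendix

\section{The Proofs for Section~\ref{sec:construction}}\label{app:construction}

\subsection{The Proof of Lemma~\ref{lem:H}}

We omit the argument $\vx$ and write
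\[
z_i:=s_i+3\psi(s_{i-1}),\qquad w_i:=h'(G_i),\qquad w:=\max_{i\in[T]}w_i .
\]
Since $h'(t)=1/(1+{\rm e}^{-t})$ and $h''=h'(1-h')$, we have $0<h''\le h'\le1$.

\paragraph{Statement (a).}
We have $H_\mU>0$. Since $\Psi\ge0$, we also have $G_i(\vzero)\le8$, so $H_\mU(\vzero)\le Th(8)\le9T$.

\paragraph{Statement (b).}
Both $\nabla\rho(\vv)=\vv/\rho(\vv)$ and $\nabla^2\rho=(\mathbf I-\nabla\rho\nabla\rho^\top)/\rho$ have norm at most $1$. Hence
\begin{equation}\label{eq:s}
1\le\Norm{\nabla_is_i}\le3\qquad\text{and}\qquad\Norm{\nabla^2s_i}\le1\qquad\text{for } i\in[T].
\end{equation}
For a scalar function $\varphi$, the chain rule reads
\begin{equation}\label{eq:chain}
\nabla(\varphi\circ F)=\varphi'(F)\nabla F,
\qquad
\nabla^2(\varphi\circ F)=\varphi'(F)\nabla^2F+\varphi''(F)\nabla F\nabla F^\top .
\end{equation}
The first two derivatives of $\psi$ and of $\Psi$ are bounded.
Applying \eqref{eq:chain} to $\psi\circ s_{i-1}$ and then to $\Psi\circ z_i$ therefore gives a numerical constant $C\ge1$ with $\Norm{\nabla G_i}\le C$ and $\Norm{\nabla^2G_i}\le C$.
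We take $K:=32C^2$.

\paragraph{The key inequality.}
We claim that, for every $i\in[T]$,
\begin{equation}\label{eq:key}
s_{i-1}\ge1\quad\Longrightarrow\quad\Norm{\nabla_iH_\mU}\ge w_i/4 .
\end{equation}
The block $\vx_i$ occurs only in $G_i$ and $G_{i+1}$, so
\[
\nabla_iH_\mU=w_i\big(\nabla\rho(\vx_i)-\lambda\nabla_is_i\big),
\qquad\text{where}\quad
\lambda:=2\psi(z_i)+\frac{6w_{i+1}}{w_i}\,\psi(z_{i+1})\psi'(s_i),
\]
and the last term is absent for $i=T$.
If $s_{i-1}\ge1$, then $z_i=s_i+3$, and thus $\lambda\ge2\psi(s_i+3)\ge0$.
\begin{enumerate}
\item If $s_i\ge-2$, then $\lambda\ge2$, and \eqref{eq:s} gives $\Norm{\nabla\rho(\vx_i)-\lambda\nabla_is_i}\ge\lambda-1\ge1$.
\item If $s_i<-2$, then $\Norm{\vx_i}>1/3$, because $s_i\ge-1-3\Norm{\vx_i}$. Moreover,
\[
\inner{\vx_i}{\nabla_is_i}=2\inner{\vu_i}{\vx_i}-\frac{\Norm{\vx_i}^2}{\rho(\vx_i)}=s_i+\frac1{\rho(\vx_i)}<0 .
\]
Taking the component along $\vx_i$, we obtain
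\[
\Norm{\nabla\rho(\vx_i)-\lambda\nabla_is_i}\ge\frac{\Norm{\vx_i}}{\rho(\vx_i)}\ge\frac{\Norm{\vx_i}}{1+\Norm{\vx_i}}>\frac14 .
\]
\end{enumerate}
This proves \eqref{eq:key}.

\paragraph{Statement (c).}
Suppose that some score is less than $1$, and let $i\in[T]$ be the first index with $s_i<1$.
Then $\Psi(z_i)\le\Psi(4)\le4$, so $G_i\ge7+1-8=0$ and $w_i\ge1/2$.
Since $s_{i-1}\ge1$, inequality \eqref{eq:key} gives $\Norm{\nabla H_\mU}\ge1/8$.

\paragraph{Statement (d).}
If some score is less than $1$, we have just shown that $\Norm{\nabla H_\mU}\ge1/8\ge w/8$.
Otherwise \eqref{eq:key} applies to every $i$, and $\Norm{\nabla H_\mU}\ge w/4$.
In both cases, $w\le\min\{1,8\Norm{\nabla H_\mU}\}$.

By \eqref{eq:chain} and $0<h''\le h'$, the Hessian of $h\circ G_i$ has norm at most $(C+C^2)w_i\le2C^2w$.
The terms of \eqref{eq:H} with odd $i$ depend on disjoint sets of blocks, and so do those with even $i$.
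Thus $\nabla^2H_\mU$ is the sum of two block diagonal matrices of norm at most $2C^2w$, and
\[
\Norm{\nabla^2H_\mU}\le4C^2w\le K\min\{1,\Norm{\nabla H_\mU}\}.
\]
This completes the proof.\qed

\subsection{The Proof of Lemma~\ref{lem:scale}}

We have $\nabla f_\mU(\vx)=16\epsilon\nabla H_\mU(\vx/b)$.
The bounds on the gap and on the gradient are therefore parts (a) and (c) of Lemma~\ref{lem:H}.
Part (d) gives, at every point,
\[
\Norm{\nabla^2f_\mU}\le\frac Kb\min\{16\epsilon,\Norm{\nabla f_\mU}\}
\le\frac{L_0+L_1\epsilon}{2\epsilon}\min\{\epsilon,\Norm{\nabla f_\mU}\}
\le\frac{L_0+L_1\Norm{\nabla f_\mU}}2 .
\]
Let $L_1\Norm{\vx-\vy}\le1$, and let $D$ be the maximum of $\Norm{\nabla f_\mU(\cdot)-\nabla f_\mU(\vx)}$ on the segment from $\vx$ to $\vy$.
Integrating the Hessian along the segment yields
\[
D\le\frac{L_0+L_1(\Norm{\nabla f_\mU(\vx)}+D)}2\Norm{\vx-\vy}
\le\frac{L_0+L_1\Norm{\nabla f_\mU(\vx)}}2\Norm{\vx-\vy}+\frac D2 .
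\]
Solving for $D$ proves \eqref{eq:smooth}.\qed

\section{The Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{The Proof of Lemma~\ref{lem:oracle}}

Let $\vy=\vx/b$ and $k=\prog(\vy)$.
For $k+2\le i\le T$, both $s_{i-1}(\vy)$ and $s_i(\vy)$ are nonpositive, so the argument of $\Psi$ in $G_i(\vy)$ is nonpositive.
As $\Psi=\Psi'=0$ there, $G_i$ and $7+\rho(\vy_i)$ have the same value and gradient at $\vy$.
Hence $\nabla H_\mU(\vy)=\nabla H^{(k+1)}(\vy)$, and \eqref{eq:g} gives
\[
\mathsf O_{f_\mU}(\vx;Z)-\nabla f_\mU(\vx)=16\epsilon\Big(\frac Zq-1\Big)\big(\nabla H^{(k+1)}(\vy)-\nabla H^{(k)}(\vy)\big).
\]
This error has mean zero, and it vanishes if $q=1$.
The functions $H^{(k+1)}$ and $H^{(k)}$ differ in at most one term.
By Lemma~\ref{lem:H}(b), $h'\le1$ and $\Norm{\nabla\rho}\le1$, their gradients differ by at most $K+1\le2K$ in norm.
For $q<1$, the $p$th moment of the error is thus at most
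\[
(32K\epsilon)^p\big(1-q+(1-q)^pq^{1-p}\big)\le2(32K\epsilon)^pq^{1-p}\le(64K\epsilon)^pq^{1-p}=\sigma^p ,
\]
as required.\qed

\subsection{The Proof of Lemma~\ref{lem:hide}}

The inequality $s_i(\vx)>0$ forces $\inner{\vu_i}{\vx_i}>\Norm{\vx_i}/2$, and at most three entries of a vector exceed half its norm. Therefore
\begin{equation}\label{eq:guess}
\BP\big(s_i(\vx)>0\big)\le3/n\qquad\text{for every fixed }\vx\in\BR^{nT}\text{ and }i\in[T].
\end{equation}

Condition on the seed $r$ and on $Z^{(1)},\dots,Z^{(N)}$, which are independent of $\mU$.
Put $\ell_t:=Z^{(1)}+\dots+Z^{(t-1)}$, so that $\ell_1=0$.
Consider an auxiliary run of $\mathsf A$ in which the $t$th query $\vy^{(t)}$ receives the answer $\vg_{k_t}(\vy^{(t)};Z^{(t)})$, where
\[
k_t:=\max\big\{0\le i\le\min\{\ell_t,T\}:s_i(\vy^{(t)}/b)>0\big\}.
\]
This answer is determined by $\vy^{(t)}$ and the $\vu_i$ with $i\le\ell_t+Z^{(t)}=\ell_{t+1}$.
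By induction on $t$, the query $\vy^{(t)}$ is a function of the $\vu_i$ with $i\le\ell_t$, so it is independent of the remaining ones.
By \eqref{eq:guess} and a union bound, the event
\[
E:=\big\{s_i(\vy^{(t)}/b)>0\text{ for some }t\in[N]\text{ and some }\ell_t<i\le T\big\}
\]
has probability at most $3NT/n$.
Outside $E$, we have $k_t=\prog(\vy^{(t)}/b)$ for all $t\in[N]$, so each auxiliary answer is the answer of $\mathsf O_{f_\mU}$.
The auxiliary run then coincides with the true run, and $\prog(\vx^{(t)}/b)\le\ell_t\le\ell_N$ for all $t\in[N]$.

Now remove the conditioning. Markov's inequality gives $\BP(\ell_N\ge T)\le(N-1)q/T$.
If $\ell_N<T$ and $E$ does not occur, then $s_T(\vx^{(t)}/b)\le0$ for all $t\in[N]$.
This also holds for $t=0$, since $s_T(\vzero)=-1$.
By Lemma~\ref{lem:scale}, the gradient has norm at least $2\epsilon$ at all of these points.\qed

\subsection{The Proof of Theorem~\ref{thm:main}}

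Let $c:=1/(40000K)$ and $M:=L_0\Delta/\epsilon^2+L_1\Delta/\epsilon$.
Since $z^2\ge z-1/4$ for real $z$, the assumption on $\epsilon$ gives $M\ge1/c-1/4\ge4608K$.
In particular, $L_0$ and $L_1$ are not both zero.
Take $b$ and $q$ from Lemmas~\ref{lem:scale} and~\ref{lem:oracle}, and set
\[
T:=\left\lfloor\frac{\Delta}{144\epsilon b}\right\rfloor=\left\lfloor\frac{M}{4608K}\right\rfloor\ge\frac{M}{9216K},
\qquad N:=\left\lceil\frac T{4q}\right\rceil,\qquad n:=12NT .
\]
By those two lemmas, every $f_\mU$ lies in $\mathcal F(L_0,L_1,\Delta)$ and $\mathsf O_{f_\mU}$ satisfies \eqref{eq:oracle}.

The assignment $f_\mU\mapsto\mathsf O_{f_\mU}$ is well defined because $H_\mU$ determines $\mU$.
Indeed, among the points whose blocks all have norm $2$, each score $s_i$ attains its maximum $4-\sqrt5>1$ only at $\vx_i=2\vu_i$, so $(2\vu_1,\dots,2\vu_T)$ is the unique minimizer of $H_\mU$ on that set.
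Returning exact gradients for all other functions gives an oracle in $\mathcal O(\sigma,p)$.

Draw $\mU$ as in Lemma~\ref{lem:hide}, and let $P_f$ be the law of $f_\mU$.
We have $3NT/n=1/4$ and $(N-1)q/T<1/4$.
For every algorithm and every $t\le N$, it follows that $\|\nabla f_\mU(\vx^{(t)})\|\ge2\epsilon$ with probability greater than $1/2$, and so $\BE\|\nabla f_\mU(\vx^{(t)})\|>\epsilon$. Consequently,
\[
m^{\rm rand}_\epsilon(L_0,L_1,\Delta,\sigma,p)>N\ge\frac{M}{36864Kq}
\ge cM\max\left\{1,\Big(\frac{c\sigma}\epsilon\Big)^{\frac p{p-1}}\right\},
\]
which is the claimed bound.\qed

\end{document}
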